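\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Local levels of higher criticism tests:\\ a short proof of asymptotic monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gontscharuk, Landwehr and Finner showed that the local levels of the one-sided higher criticism (HC) test are asymptotically non-increasing in the rank. They also determined when the ratio of two local levels tends to one, to zero or to a value in between. Their proof derives separate expansions for the various growth rates of the rank and then compares them. We give a short proof based on one formula for all ranks: up to a uniformly negligible error, the logarithm of the ratio of two local levels is the integral of an explicit positive function between the two ranks. Only elementary calculus is needed. In particular, we use no Poisson or normal approximation, no Stirling formula and no expansion of the critical values. All cases of the theorem follow, together with the values of the limits.
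\end{abstract}

\section{Introduction}

Let $U_{1:n}\le\dots\le U_{n:n}$ be the order statistics of $n$ independent random variables, uniformly distributed on $[0,1]$, and let
\[
G_{i,n}(p)=\frac{i-np}{\sqrt{np(1-p)}},\qquad p\in(0,1).
\]
The one-sided higher criticism (HC) test with critical value $d>0$ rejects the uniformity of a sample $X_1,\dots,X_n$ if $G_{i,n}(X_{i:n})>d$ for some $i$, cf.\ \cite{DJ}. We study its \emph{local levels}
\begin{equation}\label{local}
\alpha_{i,n}=\mathbb P\bigl(G_{i,n}(U_{i:n})>d\bigr),\qquad i=1,\dots,n.
\end{equation}
With $u_n=\log\log n$, the critical values leading to a non-trivial asymptotic global level are
\begin{equation}\label{dn}
d_n(t)=\frac{t+2u_n+(\log u_n-\log\pi)/2}{\sqrt{2u_n}},\qquad t\in\mathbb R,
\end{equation}
cf.\ \cite{Eicker} and \cite{Jaeschke}. The only property of \eqref{dn} that we need is $d_n(t)\sim\sqrt{2u_n}$, where $\sim$ means that the quotient tends to one.

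Section~\ref{s11} recalls earlier work on local levels, Section~\ref{s12} names the sources of our tools, and Section~\ref{s13} describes the argument.

\subsection{Earlier work on HC local levels}\label{s11}

Local levels of goodness of fit tests were introduced by Gontscharuk, Landwehr and Finner \cite{GLF15,GLF}. The main theorem of \cite{GLF}, Theorem~5.1 there, classifies the limits of $\alpha_{j_n,n}/\alpha_{i_n,n}$ for ranks $i_n<j_n$ and $d=d_n(t)$. Its proof starts from four expansions of the critical values. These are inserted into six Poisson approximations and a normal approximation, which yields five lemmas on individual local levels. Six further lemmas compare the resulting expressions.

Local levels of two-sample tests are studied in \cite{FG}, and approximations for the global level of HC tests are given in \cite{LS}. We know of no other proof of Theorem~5.1 in \cite{GLF}.

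\subsection{Binomial tails and score intervals}\label{s12}

A local level is the probability that a binomial variable exceeds its mean by at least $d$ standard deviations. Bahadur \cite{Bahadur} showed that such a probability agrees, up to a factor $1+d^{-2}$, with an explicit multiple of its first term; see \cite{ZLH} for recent bounds of this kind. Lemma~\ref{mills} below is a variant of his inequality and is not new. Its upper bound for the tail is classical, and we prove both bounds by the argument commonly used for the normal tail, cf.\ Sections VI.3 and VII.1 in \cite{Feller}.

The critical value for the $i$th order statistic is Wilson's lower confidence limit \cite{Wilson} for $i$ successes in $n$ trials. That this limit has a simple form on the logit scale was observed by Newcombe \cite{Newcombe}, and \eqref{logit} below is a version of his formula.

\subsection{Outline of the paper}\label{s13}

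The idea is to compare neighboring ranks exactly, for fixed $n$, before passing to any limit. In Section~\ref{s2}, every local level is replaced by one explicit term. In Section~\ref{s3}, we compute the ratio of two consecutive terms and obtain a formula for $\alpha_{j,n}/\alpha_{i,n}$ that is uniform in $i$, $j$ and $n$. Section~\ref{s4} contains the theorem of \cite{GLF}, which now amounts to evaluating an integral, and Section~\ref{s5} concludes. The calculations are carried out in Appendices~\ref{appA} and~\ref{appB}. No result from the cited literature is used in the proofs.

\section{One approximation for all local levels}\label{s2}

Fix $n\ge2$ and $d>0$. It is convenient to let the rank be a real number $y\in[1,n]$. The function
\[
\sqrt n\,G_{y,n}(p)=y\sqrt{(1-p)/p}-(n-y)\sqrt{p/(1-p)}
\]
has a negative derivative in $p$ and falls from $\infty$ to $0$ on $(0,y/n)$. Hence the equation
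\begin{equation}\label{h}
y-nh=d\sqrt{nh(1-h)}
\end{equation}
has a unique solution $h=h(y)\in(0,y/n)$, which is smooth on $[1,n]$, and $\alpha_{i,n}=\mathbb P(U_{i:n}<h(i))$. Put
\begin{equation}\label{a}
a_i=\frac{i}{d\sqrt n}\binom ni h(i)^{\,i-1/2}\bigl(1-h(i)\bigr)^{n-i+1/2},\qquad i=1,\dots,n.
\end{equation}
The first lemma shows that $a_i$ approximates $\alpha_{i,n}$ at extreme, intermediate and central ranks alike.

\begin{lemma}\label{mills}
For $i=1,\dots,n$ we have $\alpha_{i,n}\le a_i\le(1+d^{-2})\,\alpha_{i,n}$.
\end{lemma}

\begin{proof}
Let $f(p)=i\binom ni p^{i-1}(1-p)^{n-i}$ be the density of $U_{i:n}$, and let $M(p)=f(p)\,p(1-p)/(i-np)$ for $0\le p\le h(i)$. Then $M(0)=0$, $M(h(i))=a_i$ by \eqref{h}, and
\[
M'(p)=f(p)\Bigl(1+\frac{p(n-i)}{(i-np)^2}\Bigr).
\]
Since $n-i\le n(1-p)$, the last fraction lies between $0$ and $G_{i,n}(p)^{-2}\le d^{-2}$. Now integrate over $(0,h(i))$.
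\end{proof}

\section{An asymptotic expression for ratios of local levels}\label{s3}

For $0<y<n$ define
\begin{equation}\label{vtw}
v(y)=\frac{y(n-y)}n,\qquad
\tau(y)=\frac d{\sqrt{d^2+4v(y)}},\qquad
w(y)=\log\frac{1+\tau(y)}{1-\tau(y)}-2\tau(y),
\end{equation}
and let
\[
W(i,j)=\int_i^j w(y)\,dy,\qquad 0\le i<j\le n.
\]
The integral is finite, because the singularities of $w$ at $0$ and $n$ are logarithmic. Expanding the logarithm in powers of $\tau$ gives
\begin{equation}\label{g}
w=g(v/d^2),\qquad\text{where}\quad g(z)=2\sum_{k=1}^\infty\frac{(1+4z)^{-k-1/2}}{2k+1}.
\end{equation}
In particular $w\ge2\tau^3/3>0$. The function $g$ is continuous and decreasing on $(0,\infty)$, with
\begin{equation}\label{glim}
g(0):=g(0+)=\infty\qquad\text{and}\qquad g(z)\sim z^{-3/2}/12\quad\text{as }z\to\infty .
\end{equation}

The following exact identity is the key step.

\begin{lemma}\label{step}
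For $i=1,\dots,n-1$ we have $\log(a_i/a_{i+1})=W(i,i+1)+r_i$, where
\begin{equation}\label{r}
r_i=\int_i^{i+1}\Bigl(\frac{1+\tau v'}{2v}-\frac{i+1-y}{v}\Bigr)\,dy .
\end{equation}
\end{lemma}

The next lemma bounds each remainder by a small multiple of its own main term, so that the errors stay negligible however many steps are added.

\begin{lemma}\label{rem}
There are absolute constants $K$ and $d_0\ge2$ such that $|r_i|\le K\,W(i,i+1)/\log d$ for all $d\ge d_0$ and $1\le i<n$.
\end{lemma}

\begin{theorem}[Ratios of HC local levels]\label{ratio}
For all $d\ge d_0$ and $1\le i<j\le n$,
\[
\Bigl|\log\frac{\alpha_{i,n}}{\alpha_{j,n}}-W(i,j)\Bigr|\le\frac{K}{\log d}\,W(i,j)+\frac1{d^2}.
\]
\end{theorem}

\begin{proof}
Sum the identity of Lemma~\ref{step} over the ranks $i,\dots,j-1$ and apply Lemma~\ref{rem}. By Lemma~\ref{mills}, $\log(a_i/a_j)$ and $\log(\alpha_{i,n}/\alpha_{j,n})$ differ by at most $d^{-2}$.
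\end{proof}

\section{Asymptotic monotonicity and limiting ratios}\label{s4}

Let $d=d_n\to\infty$, and let $1\le i_n<j_n\le n$ be arbitrary ranks. Write $R_n=\alpha_{j_n,n}/\alpha_{i_n,n}$ and $W_n=W(i_n,j_n)$. Theorem~\ref{ratio} gives
\begin{equation}\label{RW}
R_n=\exp\bigl(-W_n[1+o(1)]+o(1)\bigr).
\end{equation}
Thus $R_n$ converges if and only if $W_n$ has a limit $L\in[0,\infty]$, and then $R_n\to e^{-L}$.

To state the theorem of \cite{GLF}, we recall the classes of rank sequences used there. For $0\le c<\infty$,
\begin{equation}\label{classes}
\begin{aligned}
i_n\in A_c&\quad\text{means}\quad i_n/u_n\to c,\\
i_n\in B_c&\quad\text{means}\quad i_n/u_n\to\infty\ \text{ and }\ i_n/u_n^3\to c,\\
i_n\in C&\quad\text{means}\quad v(i_n)/u_n^3\to\infty .
\end{aligned}
\end{equation}
The classes $\bar A_c$ and $\bar B_c$ are defined like $A_c$ and $B_c$, with $n-i_n$ in place of $i_n$. We attach the \emph{scores} $c^{-1/2}$, $0$ and $-c^{-1/2}$ to $B_c$, $C$ and $\bar B_c$, respectively, where $0^{-1/2}=\infty$. The scores of $i_n$ and $j_n$, when defined, are denoted by $s_1$ and $s_2$. For pairs in $B_0\times B_0$ and in $\bar B_0\times\bar B_0$ we put, respectively,
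\[
b_n=\Bigl(1-\frac{i_n}{j_n}\Bigr)\sqrt{\frac{u_n^3}{i_n}}
\qquad\text{and}\qquad
\bar b_n=\Bigl(1-\frac{n-j_n}{n-i_n}\Bigr)\sqrt{\frac{u_n^3}{n-j_n}} .
\]
The following result is Theorem~5.1 in \cite{GLF}, with the same numbering of the cases and with the limits made explicit. The sequences of ranks need not be monotone.

\begin{theorem}[Asymptotic monotonicity]\label{main}
Let $d=d_n(t)$ or, more generally, $d\sim\sqrt{2u_n}$. Then $\limsup_n R_n\le1$ for all ranks $i_n<j_n$. Moreover, $R_n$ converges in the following cases, in which $c,c_1,c_2>0$ and $m\in\mathbb N$:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{llll}
 &(i_n,j_n)\text{ in}&\text{condition}&\lim R_n\\ \hline
\textup{(i)}&C\times C&&1\\
\textup{(ii)}&B_c\times B_c&&1\\
\textup{(iii)}&\bar B_c\times\bar B_c&&1\\
\textup{(iv)}&B_0\times B_0&b_n\to0&1\\
\textup{(v)}&\bar B_0\times\bar B_0&\bar b_n\to0&1\\ \hline
\textup{(vi)}&B_{c_1}\times(B_{c_2}\cup C\cup\bar B_c)&c_1<c_2&\exp(-\sqrt2\,(s_1-s_2)/3)\\
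\textup{(vii)}&(C\cup\bar B_{c_1})\times\bar B_{c_2}&c_2<c_1&\exp(-\sqrt2\,(s_1-s_2)/3)\\
\textup{(viii)}&B_0\times B_0&b_n\to c&\exp(-\sqrt2\,c/6)\\
\textup{(ix)}&\bar B_0\times\bar B_0&\bar b_n\to c&\exp(-\sqrt2\,c/6)\\
\textup{(x)}&A_c\times A_c&j_n-i_n\to m&\exp(-m\,g(c/2))\\
\textup{(xi)}&\bar A_c\times\bar A_c&j_n-i_n\to m&\exp(-m\,g(c/2))\\ \hline
\end{array}
\]
In cases \textup{(vi)--(xi)} the limit lies strictly between $0$ and $1$. For every other pair of sequences from the classes $A_c,B_c,C,\bar B_c,\bar A_c$, $c\ge0$, the limit of $R_n$ is $0$ whenever it exists.
\end{theorem}

\begin{remark}
In \cite{GLF}, the restriction of the last assertion to sequences from these classes is implicit. It cannot be dropped. For example, $i_n=2^{\lceil\log_2(u_n^3)\rceil}$ and $j_n=i_n+1$ belong to no class, while $W_n\to0$ and hence $R_n\to1$. Such sequences are covered by \eqref{RW}.
\end{remark}

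\begin{remark}
Theorem~5.2 in \cite{GLF} states that $\max_i\alpha_{i,n}\to0$ and is deduced there from monotonicity. It also has a direct proof. We have $\alpha_{i,n}=\mathbb P(Z\ge i)$, where $Z$ is binomial with parameters $n$ and $h(i)$. By \eqref{h} and Chebyshev's inequality, $\alpha_{i,n}\le d^{-2}$ for all $i$ and $n$.
\end{remark}

\section{Concluding remarks}\label{s5}

The function $w$ is the approximate rate at which the logarithm of the local levels decreases, and it accounts for the two scales in \eqref{classes}. At ranks of order $d^2\sim2u_n$, a single step contributes an amount of order one to $W$. At ranks of order $d^6\sim8u_n^3$, all steps up to the center together contribute an amount of order one. The symmetry $w(y)=w(n-y)$ explains why both tails produce the same limiting ratios, although their local levels are of very different sizes.

Theorem~\ref{ratio} requires no relation between $d$ and $n$, so it also applies to critical values growing faster or more slowly than \eqref{dn}. Our argument concerns one order statistic at a time. It does not address the global level of tests with equal local levels, for which \cite{GLF} announces a separate result without proof.

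\appendix

\section{Proofs of Section~\ref{s3}}\label{appA}

We use repeatedly that
\begin{equation}\label{vfacts}
\frac1v=\frac1y+\frac1{n-y},\qquad
\frac{v'}v=\frac1y-\frac1{n-y},\qquad
|v'|\le1,\qquad
1-\tau^2\le\frac{4v}{d^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{step}]
For $1\le y<n$ put
\[
\ell=\log\frac h{1-h},\qquad \kappa=\log\frac y{n-y},\qquad P=y(1-h),\qquad Q=(n-y)h .
\]
Since $P-Q=y-nh>0$ and $PQ=v\,nh(1-h)$, equation \eqref{h} reads $PQ=(P-Q)^2v/d^2$. Therefore $(P+Q)^2=(P-Q)^2(1+4v/d^2)$, and
\begin{equation}\label{logit}
\tau=\frac{P-Q}{P+Q},\qquad \log\frac{1+\tau}{1-\tau}=\log\frac PQ=\kappa-\ell .
\end{equation}
As $h'=h(1-h)\ell'$, logarithmic differentiation of \eqref{h} gives
\[
\frac{1-nh(1-h)\ell'}{y-nh}=\frac{(1-2h)\ell'}2,
\qquad\text{that is,}\qquad \ell'=\frac2{P+Q}.
\]
Together with \eqref{logit} and $P/y+Q/(n-y)=1$, this yields
\begin{equation}\label{ell}
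(y-nh)\ell'=2\tau,\qquad
\ell'=\frac{1+\tau}y+\frac{1-\tau}{n-y}=\frac{1+\tau v'}v .
\end{equation}
The function $H(y)=(y-\frac12)\log h+(n-y+\frac12)\log(1-h)$ is continuous on $[1,n]$, and by \eqref{logit} and \eqref{ell},
\[
H'=\ell+(y-nh-\tfrac12)\ell'=\kappa-w-\ell'/2 .
\]
Since $(i+1)\binom n{i+1}=(n-i)\binom ni$, definition \eqref{a} gives
\[
\log\frac{a_i}{a_{i+1}}=\kappa(i)+H(i)-H(i+1)
=W(i,i+1)+\int_i^{i+1}\frac{\ell'}2\,dy-\int_i^{i+1}\bigl(\kappa(y)-\kappa(i)\bigr)\,dy .
\]
Because $\kappa'=1/v>0$, Tonelli's theorem shows that the last integral equals $\int_i^{i+1}(i+1-y)/v\,dy$, also for $i=n-1$. Inserting \eqref{ell} proves \eqref{r}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rem}]
Let $d\ge2$. Suppose first that $v\le d$ somewhere on $[i,i+1]$. Then $v\le d+1\le2d$ on the whole interval, so that
\[
w\ge\log\frac1{1-\tau^2}-2\ge\log\frac d8-2
\]
there. On the other hand, \eqref{vfacts} and $v\le n-y$ give
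\[
0\le\frac{1+\tau v'}v=\frac{1+\tau}y+\frac{1-\tau}{n-y}\le2+\frac{1-\tau^2}v\le3
\qquad\text{and}\qquad
0\le\frac{i+1-y}v\le2 .
\]
Hence $|r_i|\le2$, while $W(i,i+1)\ge\frac12\log d$ once $d$ exceeds an absolute constant.

Suppose now that $v>d$ on all of $[i,i+1]$. The integrand in \eqref{r} equals $\tau v'/(2v)+(y-i-\frac12)/v$. Integrating the second term by parts, as for the trapezoidal rule, we get
\[
r_i=\int_i^{i+1}\Bigl(\frac{\tau v'}{2v}-\frac{(y-i)(i+1-y)\,v'}{2v^2}\Bigr)\,dy .
\]
By the definition of $\tau$, we have $1/v=\tau^2(1/v+4/d^2)\le3\tau^2/d$. Consequently,
\[
|r_i|\le\int_i^{i+1}\Bigl(\frac\tau{2v}+\frac1{8v^2}\Bigr)\,dy
\le\frac3d\int_i^{i+1}\tau^3\,dy\le\frac9{2d}\,W(i,i+1).\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{s4}}\label{appB}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $W_n>0$, \eqref{RW} gives $\limsup_nR_n\le1$. It remains to find the possible limits of $W_n$ when both sequences belong to the given classes. We use the symmetry
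\begin{equation}\label{sym}
W(i,j)=W(n-j,n-i).
\end{equation}

First, let $i_n\in A_c$. For each fixed $m\in\mathbb N$, we have $v/d^2\to c/2$ uniformly on $[i_n,i_n+m]$, so that $W(i_n,i_n+m)\to m\,g(c/2)$. If $c=0$, it follows that $W_n\to\infty$. If $c>0$, then $W_n\to m\,g(c/2)$ along every subsequence on which $j_n-i_n\to m\in\mathbb N\cup\{\infty\}$; for $m=\infty$ this uses $w>0$. Thus $W_n$ has a finite limit exactly in case (x), and the limit is as stated. By \eqref{sym}, the same argument settles all pairs with $j_n\in\bar A_c$ and gives (xi).

For all remaining pairs, $i_n/u_n\to\infty$ and $(n-j_n)/u_n\to\infty$, so both sequences have scores. As $v(y)\ge\min(y,n-y)/2$, we have $v/d^2\to\infty$ uniformly on $[i_n,j_n]$. Now \eqref{g}, \eqref{glim} and $d^3\sim2\sqrt2\,u_n^{3/2}$ imply
\begin{equation}\label{int}
W_n\sim\frac{\sqrt2}6\,u_n^{3/2}\int_{i_n}^{j_n}v^{-3/2}\,dy
=\frac{\sqrt2}3\bigl(S_n(i_n)-S_n(j_n)\bigr),
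\qquad S_n(y)=u_n^{3/2}\,\frac{1-2y/n}{\sqrt{v(y)}} .
\end{equation}
By \eqref{classes}, $S_n(i_n)\to s_1$ and $S_n(j_n)\to s_2$, and $s_1\ge s_2$ because $S_n$ is decreasing. Unless $s_1=s_2=\pm\infty$, we conclude that $W_n\to\sqrt2\,(s_1-s_2)/3$. Equal finite scores are the cases (i)--(iii), distinct finite scores are the cases (vi) and (vii), and otherwise this limit is infinite.

Finally, let $s_1=s_2=\infty$, that is, $(i_n,j_n)\in B_0\times B_0$. Then $v(y)\sim y$ uniformly on $[i_n,j_n]$, and the integral in \eqref{int} gives
\[
W_n\sim\frac{\sqrt2}3\,u_n^{3/2}\bigl(i_n^{-1/2}-j_n^{-1/2}\bigr)
=\frac{\sqrt2}3\cdot\frac{b_n}{1+\sqrt{i_n/j_n}} .
\]
Along every subsequence on which $b_n\to b\in[0,\infty]$, this tends to $\sqrt2\,b/6$. Indeed, this is clear for $b=\infty$, and for finite $b$ we have $1-i_n/j_n=b_n\sqrt{i_n/u_n^3}\to0$. Hence $W_n$ has a finite limit exactly in cases (iv) and (viii), and the limits are as stated. By \eqref{sym}, the same holds for $\bar B_0\times\bar B_0$ with $\bar b_n$ in place of $b_n$, which gives (v) and (ix).

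In every case outside (i)--(xi), the only possible limit of $W_n$ is $\infty$. By \eqref{RW}, the only possible limit of $R_n$ is then $0$.
\end{proof}

\end{document}
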